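# Randomly Initialized Gradient Descent for Phase Retrieval: A Sharp Phase Transition in Sample Size and Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vanilla gradient descent, started at random, for recovering a unit vector in $\mathbb R^n$ from $m$ Gaussian quadratic measurements. Chen, Chi, Fan and Ma proved fast convergence for $m\gtrsim n\log^{13}m$ and a sufficiently small constant stepsize $\eta$. They left the phase transition of the method open.

We prove that for every $\eta\in[1/4,1/3)$ the transition is sharp and occurs at
$$m=\frac{2\eta}{1-\eta}\,n\log n .$$
For every smaller constant stepsize, $(2/3+o(1))\,n\log n$ samples suffice, while stepsizes above $1/3$ fail. In the successful regime, the iterates reach the neighborhood of the signal after $(1+o(1))\log n/(2\log(1+2\eta))$ iterations and then converge linearly. The proof combines an exact leave-one-out expansion with a positivity argument that controls the memory of the dynamics for logarithmically many iterations.

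## 1 Introduction

In real phase retrieval, a signal $x^\natural\in\mathbb R^n$ is observed only through the squares
$$y_i=(a_i^\top x^\natural)^2,\qquad 1\le i\le m .$$
Exactly how many of them does the simplest algorithm need?

Throughout, the $a_i$ are independent $\mathcal N(0,I_n)$ vectors, $\|x^\natural\|=1$, and logarithms are natural. Errors are measured by $\operatorname{dist}(x,x^\natural)=\min_\pm\|x\pm x^\natural\|$.

### 1.1 Least squares and vanilla gradient descent

We consider gradient descent (GD) with a constant stepsize and a random start that is independent of the data:
$$x^{t+1}=x^t-\eta\nabla f(x^t),\qquad f(x)=\frac1{4m}\sum_{i=1}^m\big[(a_i^\top x)^2-y_i\big]^2,\qquad x^0\sim\mathcal N(0,n^{-1}I_n).\tag{1}$$
This is Wirtinger flow [2] without its spectral initialization. Chen, Chi, Fan and Ma [1] showed that (1) reaches accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations, provided $m\gtrsim n\log^{13}m$ and $\eta$ is a sufficiently small constant.

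### 1.2 Where is the phase transition?

That guarantee leaves unspecified both the true sample requirement and the admissible stepsizes. The first open direction listed in [1] is to reduce the sample size and examine the phase transition. As we will see, the location of the transition depends on the stepsize, so the two quantities must be studied together.

### 1.3 Main findings

Define
$$\kappa_\star(\eta)=\max\Big\{\frac23,\ \frac{2\eta}{1-\eta}\Big\},\qquad T_\star=\frac{\log n}{2\log(1+2\eta)} .$$

**Theorem 1.** Fix $\eta\in(0,1/3)$ and let $m/(n\log n)\to\kappa\in(0,\infty)$.

(a) If $\kappa>\kappa_\star(\eta)$, there is $\rho<1$ such that for every $\epsilon>0$, with probability tending to one,
$$\operatorname{dist}(x^t,x^\natural)\le\epsilon\rho^{\,t-(1+\epsilon)T_\star}\qquad\text{for all }t\ge(1+\epsilon)T_\star .$$

(b) If $\kappa<2\eta/(1-\eta)$, then with probability tending to one, GD converges to neither $x^\natural$ nor $-x^\natural$.

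Theorems 2 and 3 in Section 4 are more general. They have the following implications.

- *An exact threshold.* The two conditions meet for all $\eta\in[1/4,1/3)$. This range includes $\eta=1/4$, the stepsize with the best local rate for the population loss.
- *All stable stepsizes.* Taking $m=n\log n$ suffices for every fixed $\eta<1/3$, and the leading constant $1$ in this statement cannot be lowered. No stepsize above $1/3$ works.
- *The exact length of the search.* The correlation with the signal stays small until time $(1-\epsilon)T_\star$. Thus the $O(\log n)$ term of [1] equals $(1+o(1))T_\star$.
- *No change to the algorithm.* All results concern (1) itself, with the same data used in every iteration.

For $\eta<1/4$ we prove that every constant above $2/3$ suffices, but we do not determine the threshold.

## 2 Why is there a threshold?

This section is heuristic, apart from its definitions. By rotational invariance, take $x^\natural=e_1$. Let $x_\perp$ be the projection of $x$ onto $e_1^\perp$, and put
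$$\alpha_t=x_1^t,\qquad\beta_t=\|x_\perp^t\|,\qquad q_t=\|x^t\|^2,\qquad b_i=a_{i,1},\qquad z_i^t=a_i^\top x^t .$$

### 2.1 Population dynamics

The population gradient is $\nabla F(x)=(3\|x\|^2-1)x-2x_1e_1$. It yields the state evolution of [1]:
$$\alpha_{t+1}=(1+3\eta-3\eta q_t)\,\alpha_t,\qquad\beta_{t+1}=(1+\eta-3\eta q_t)\,\beta_t.\tag{2}$$
The iterates first settle on a *plateau* where $q_t\approx1/3$. There, $|\alpha_t|$ grows from about $n^{-1/2}$ by a factor $1+2\eta$ per step, which explains $T_\star$. The Hessian at $e_1$ has eigenvalues $6$ and $2$, which explains the restriction $\eta<1/3$.

### 2.2 The dynamics of one measurement

Set $\delta=n/m$ and $h=\eta\delta$. The $i$th term of the gradient changes $z_i^t$ by about $-h\,[(z_i^t)^2-y_i]\,z_i^t$. Suppose the other terms act like the population gradient. Then $w_i^t=\sqrt h\,z_i^t$ and $v_i=\sqrt h\,b_i$ satisfy $w_i^{t+1}\approx\Psi(w_i^t;v_i,x^t)$, where
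$$\Psi(w;v,x)=(1+\eta-3\eta\|x\|^2+v^2-w^2)\,w+2\eta x_1v.\tag{3}$$
At $x=e_1$, the fixed point $w=v$ has multiplier $1-2\eta-2v^2$. Since $\max_iv_i^2\approx2\eta/\kappa$, all these fixed points are stable exactly when $\kappa>2\eta/(1-\eta)$.

### 2.3 Key ingredients: response and positivity

The heuristic ignores memory. Each sample perturbs the iterates, and the other samples later feed this perturbation back to it. A norm bound allows the feedback to grow like $\exp(C\sqrt\delta\,T_\star)=\exp(C\sqrt{\log n})$, which is far too large. Moreover, samples with large $y_i$ can amplify perturbations faster than the signal grows.

We address these difficulties in three steps.

1. We compute the leading term of the leave-one-out difference. It is governed by a response matrix $R$ of normalized traces.
2. We show that the responses and correlations are positive on the plateau. They cannot cancel, so the boundedness of $\|x^t\|$ forces the memory to be small.
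3. We show that deleting the largest measurements barely changes the trajectory. Once they are deleted, the signal is the fastest-growing direction.

## 3 Related work

The closest work is [1]. We use its state evolution and its two-stage organization, as well as the leave-one-out principle developed there and in [3]. Han [4] extended random-initialization guarantees to non-Gaussian designs when $m/n\gg n$.

The landscape of $f$ is benign for $m\gtrsim n\log^3n$ [5], and even for $m\gtrsim n\log n$ [6]. Fougereux, Josz and Li [7] deduce asymptotic convergence of GD from landscape properties. These results do not give logarithmic iteration counts or exact constants. Liu, Wang and Wu [8] identified the largest measurement as the source of irregular local geometry when $m=o(n\log n)$. Our converse combines their test direction with the stable-manifold argument of [9, 10]. The main new result is the matching convergence guarantee.

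Linear sample sizes are attainable by other methods. Kovačević et al. [11] analyze GD with a truncated activation and a small initialization. Chen, Shen and Xu [12] obtain sharp thresholds for randomly initialized approximate message passing.

The equations in Lemma 3 are those of dynamical mean-field theory, established for bounded horizons in [13, 14]; see [15] for a cavity derivation. Semicircular representations of response functions appear in work on spherical spin glasses [16, 17], and in the long-time analysis of the spiked Wigner model [18]. The positivity argument of Appendix E is inspired by [16, 17].

## 4 Analysis

Theorem 1 follows from the next two results.

**Theorem 2.** Fix $\eta\in(0,1/3)$, $\kappa>\kappa_\star(\eta)$, $k_0>1$, $\epsilon>0$ and $\rho\in(\rho_\star,1)$, where
$$\rho_\star=\max\{1-2\eta,\ 6\eta-1,\ 2\eta+4\eta/\kappa-1\}<1 .$$
Suppose $\kappa n\log n\le m\le n\log^{k_0}n$. Then with probability $1-O(1/\log n)$:

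1. $|\langle x^t,x^\natural\rangle|\le\epsilon$ for all $t\le(1-\epsilon)T_\star$;
2. $\operatorname{dist}(x^t,x^\natural)\le\epsilon\rho^{\,t-(1+2\epsilon)T_\star}$ for all $t\ge(1+2\epsilon)T_\star$.

With $k_0=14$, this range overlaps the range covered by [1].

**Theorem 3.** Fix $\eta>0$ and let $m\ge n\to\infty$. Suppose either that $\eta>1/3$, or that $m\le\kappa n\log n$ for a constant $\kappa<2\eta/(1-\eta)$. With probability tending to one, the initial points from which GD converges to $\pm x^\natural$ form a Lebesgue null set.

### 4.1 Outline of the proof and conventions

We first analyze perturbations of the recursions (2) and (3). We then show by induction that GD follows both. Finally, we bound the duration of the search (Stage 1) and prove local convergence (Stage 2).

Write $\ell=\log n$, $L=\ell^{1/10}$ and $g=1+2\eta$. Let $A$ have rows $a_i^\top$, and let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the ordered measurements. The function $\eta/(2\kappa_\star(\eta)\log g)$ is largest at $\eta=1/4$, which gives
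$$hT_\star<0.463.\tag{4}$$

Constants are chosen in the following order.

- Choose $\bar v>0$ with $2\eta/\kappa<\bar v^2<\min\{3\eta,1-\eta\}$. In particular, $\bar v^2<3/4$.
- Choose $\kappa_1\in(2/3,\min\{\kappa,0.7\})$. Put $c_0=(\kappa_1-2/3)/2$ and $N=\lfloor n^{1-\kappa_1}\rfloor$, so that $N^{3/2}\le n^{1/2-3c_0}$.
- Choose $\theta>0$ sufficiently small. We may then assume $\epsilon$ is sufficiently small relative to $\theta$. Put $\gamma=\epsilon^2$.
- Take $t_0,t_1$ from Lemma 1, and finally take $\zeta>0$ sufficiently small.

Set $T_+=\lceil(1+\epsilon)T_\star\rceil$ and $T=T_++t_1+\lceil\ell/\log(1/\rho)\rceil$.

Constants $C,c$, including those in $O(\gamma)$, do not depend on $\theta,\epsilon,\zeta$. Constants $C_*,c_*$ may depend on them. We take $n$ large, and all $o(1)$ terms are uniform in the time and sample indices. The symbol $\doteq$ means equality up to an additive $O(n^{C\epsilon-\theta/30})$. We call such errors *negligible*.

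### 4.2 Dynamics of the approximate recursions

Consider the conditions
$$\|x^{s+1}-x^s+\eta\nabla F(x^s)\|\le\zeta,\tag{5a}$$
$$|w^{s+1}-\Psi(w^s;v,x^s)|\le\zeta.\tag{5b}$$

**Lemma 1.** For small $\gamma$ there are integers $t_0,t_1$ such that the following holds for all small $\zeta$. Suppose $|\alpha_0|+|\beta_0-1|\le\zeta$, $|w^0|\le1$ and $|v|\le\bar v$, and suppose (5a) and (5b) hold for $s<t$. Let $\tau$ be the first time that $|\alpha_s|\ge\gamma$, and let $\varsigma=\operatorname{sgn}\alpha_\tau$. Then for $s\le t$:

(a) $q_s\le1.2$ and $|w^s|\le1.22$;

(b) if $s\le t_0$, then $\|x^s-\hat\beta_sx_\perp^0\|\le\sqrt\zeta$ for some $\hat\beta_s\in[1/3,1]$;

(c) if $t_0\le s\le\tau$, then $|q_s-1/3|\le\gamma$ and $3(w^s)^2-v^2\le1.7$;

(d) if $s\ge\tau+t_1$, then $\|x^s-\varsigma e_1\|\le\gamma$ and $|w^s-\varsigma v|\le\gamma$.

*Proof.* See Appendix B. ∎

### 4.3 Truncated and leave-out sequences

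**Truncation.** A *schedule* is a pair $(\tau,\varsigma)$ with $t_0\le\tau\le T_+$ and $\varsigma=\pm1$. Given a schedule, define
$$I_t(b)=\begin{cases}\{z:h(3z^2-b^2)\le1.9\},&t_0\le t<\tau\quad\text{(plateau times)},\\ \{z:\sqrt h\,|z-\varsigma b|\le\gamma\},&t\ge\tau+t_1\quad\text{(final times)},\\ \{z:\sqrt h\,|z|\le2\},&\text{otherwise}.\end{cases}$$
Let $\phi_t(z,b)$ equal $z^3-b^2z$ on $I_t(b)$, with $z$-derivative $\phi_t'=(3z^2-b^2)\vartheta(z)$ everywhere. Here $\vartheta$ is a smooth $[0,1]$-valued cutoff with bounded derivative, symmetric about the center of $I_t(b)$. It equals one on this interval and vanishes at distance at least one from it.

For $b^2\le3\ell$ we have $|\phi_t'|\le C/h$ and $|\phi_t|+|\phi_t''|\le Ch^{-3/2}$. These bounds are polylogarithmic in $n$. Before the final times, $\phi_t$ is odd in $z$.

**Leaving samples out.** For $S\subset\{1,\dots,m\}$, let $x^{t,(S)}$ be the orbit of $x^0$ under the maps
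$$\Phi_t^{(S)}(x)=x-\frac\eta m\sum_{i\notin S}\phi_t(a_i^\top x,b_i)\,a_i .$$
Partition the samples deterministically into blocks of size between $n^{c_0}$ and $3n^{c_0}$, and let $B_i$ be the block containing $i$. Let $S_j$ index the $j$ largest measurements. The family $\mathcal S$ consists of the singletons, the initial segments of the blocks, and $S_0=\emptyset,S_1,\dots,S_N$.

**Response.** Let $J(s,u)$ be the product of the Jacobians of $\Phi_{s-1}^{(\emptyset)},\dots,\Phi_u^{(\emptyset)}$ along their orbit, with $J(s,s)=I$. Set
$$R_{su}=n^{-1}\operatorname{tr}J(s,u+1)\quad\text{for }-1\le u<s,$$
and $R_{su}=0$ otherwise. Since $R_{s,s-1}=1$, there is a unique lower triangular *memory kernel* $K$ such that
$$R_{s+1,u}=\mathbf 1\{s=u\}+\sum_{r=0}^sK_{sr}R_{ru}.\tag{6}$$
Write $\mathcal R[K']$ for the solution of (6) with an arbitrary lower triangular kernel $K'$. Then
$$\mathcal R[K']_{su}=\sum_{u+1=r_0<\dots<r_k=s}\ \prod_{j<k}K'_{r_{j+1}-1,\,r_j},\qquad\mathcal R[K+V]=(I-RV)^{-1}R.\tag{7}$$
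Each product in the first formula uses each diagonal entry at most once.

### 4.4 Justification of the approximate recursions

We establish all probabilistic estimates for every deterministic schedule and take a union bound. We may therefore use the schedule selected by GD itself:
$$\tau=\min\big(\{t\ge t_0:|\alpha_t|\ge\gamma\}\cup\{T_+\}\big),\qquad\varsigma=\operatorname{sgn}\alpha_\tau .$$
Below, $t$ ranges up to $T$ if $|\alpha_\tau|\ge\gamma$, and up to $\tau$ otherwise.

#### 4.4.1 Induction hypotheses

Hypothesis $\mathrm H_t$ states that for every $s<t$, condition (5a) holds, condition (5b) holds for every pair $(w_i,v_i)$, and
$$|K_{ss}-1-\eta+3\eta q_s|+\sum_{u<s}|K_{su}|\le\zeta.\tag{5c}$$
The hypothesis $\mathrm H_0$ is vacuous. The initial conditions of Lemma 1 are verified in Appendix A.

Under $\mathrm H_t$, Lemma 1 gives $z_i^s\in I_s(b_i)$ for all $i$ and all $s\le t$. Hence GD coincides with the truncated sequence up to time $t+1$.

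#### 4.4.2 Induction step

Lemmas 2–5 hold simultaneously for all $t$ on an event of probability $1-O(1/\ell)$. Each assumes $\mathrm H_t$.

**Lemma 2.** For all $s\le t+1$, $S\in\mathcal S$ and $i\le m$,
$$\|x^s-x^{s,(S)}\|\le n^{-c_0},\qquad\Big|z_i^s-a_i^\top x^{s,(B_i)}+h\sum_{u=0}^{s-1}R_{su}\,\phi_u(z_i^u,b_i)\Big|\le n^{-c_0}.$$

*Proof.* See Appendix C. ∎

This motivates a model for a single sample. Hold the iterates and $R$ fixed. Take $b\sim\mathcal N(0,1)$ and an independent standard Gaussian vector $a$ in $e_1^\perp$. Define
$$G_s=\alpha_sb+\langle a,x_\perp^s\rangle,\qquad Z_s=G_s-h\sum_{u=0}^{s-1}R_{su}\,\phi_u(Z_u,b).\tag{8}$$
Let $\mathsf E[\,\cdot\,]=\mathbb E_{a,b}[\,\cdot\,\mathbf 1\{b^2\le\theta\ell\}]$. Abbreviate $\phi_s=\phi_s(Z_s,b)$ and $D_s=\phi_s'(Z_s,b)$, and put
$$D=\operatorname{diag}(D_s),\qquad W=\mathcal R[K-hD],\qquad\Gamma_{su}=\mathsf E[\phi_s\phi_u].$$
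By (7),
$$\partial Z/\partial G=(I+hRD)^{-1}=I-hWD,\qquad W=(I-hWD)R.\tag{9}$$
Finally, let $\xi^{-1}=x_\perp^0$ and $\xi^s=x_\perp^{s+1}-\sum_{u=0}^sK_{su}x_\perp^u$. Then $x_\perp^s=\sum_{u\ge-1}R_{su}\xi^u$.

**Lemma 3.** For $0\le u\le s\le t$,
$$K_{su}\doteq\big(I-\eta\,\mathsf E[D]+\eta h\,\mathsf E[DWD]\big)_{su}.\tag{10}$$
For $0\le u,s<t$,
$$\langle\xi^s,\xi^u\rangle\doteq\eta h\,\Gamma_{su},\qquad\langle\xi^s,\xi^{-1}\rangle\doteq0,\qquad\alpha_{s+1}\doteq\alpha_s-\eta\,\mathsf E[b\phi_s].\tag{11}$$

*Proof.* See Appendix D. ∎

The next lemma is the central estimate. Put $\chi_t=\max_{s\le t}\sum_u|R_{su}|$.

**Lemma 4.** We have $h\chi_t\le\ell^{-1/5}$, and the left side of (5c) at $s=t$ is $o(1)$.

*Proof.* See Appendix E. ∎

**Lemma 5.** The left sides of (5a) and (5b) at $s=t$ are $o(1)$.

*Proof.* See Appendix F. ∎

Lemmas 4 and 5 give $\mathrm H_{t+1}$, which completes the induction.

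### 4.5 Duration of Stage 1

**Lemma 6.** With probability $1-O(1/\ell)$, we have $(1-\epsilon)T_\star<\tau<T_+$.

*Proof.* See Appendix G. ∎

This proves the first claim of Theorem 2. It also gives $|\alpha_\tau|\ge\gamma$, so the induction runs until time $T$.

### 4.6 Analysis of Stage 2

At final times, the truncated map fixes $\varsigma e_1$. By Lemma 7(b) in Appendix A, it contracts the ball of radius $\gamma$ around this point by a factor $\rho_\star+C\gamma\le\rho$. Lemma 1(d) therefore yields
$$\|x^t-\varsigma e_1\|\le\gamma\rho^{\,t-\tau-t_1},\qquad\tau+t_1\le t\le T.$$
At time $T$ the distance is at most $1/n$. Whenever this holds, $|z_i^t-\varsigma b_i|\le1$ for all $i$, so the truncation is inactive. The contraction thus continues for all $t\ge T$. Since $\tau+t_1\le(1+2\epsilon)T_\star$, Theorem 2 follows. ∎

### 4.7 Proof of Theorem 3

Let $H=\nabla^2f(e_1)=\frac2m\sum_iy_ia_ia_i^\top$. Then $H_{11}\to6$ in probability.

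Next, let $j$ index the largest measurement and put $u=a_{j,\perp}/\|a_{j,\perp}\|$. Given $(b_i)$, this vector is independent of the other rows, and $y_j=(2+o_{\mathbb P}(1))\log m$. Hence
$$u^\top Hu=(1+o_{\mathbb P}(1))\Big(2+\frac{4n\log m}m\Big).$$
Under either hypothesis, $\eta\|H\|>2$ with probability tending to one.

Almost surely $\det(I-\eta H)\ne0$, since this is a nonzero polynomial in $A$. So the GD map is a local diffeomorphism at $\pm e_1$ whose derivative has an eigenvalue of modulus greater than one. By the center-stable manifold theorem [19, Theorem III.7], the points whose orbits remain near such a fixed point lie in a submanifold of positive codimension.

The Jacobian determinant of the GD map is a nonzero polynomial in $x$, so preimages of null sets are null. Taking the countable union of the preimages of these submanifolds completes the proof. ∎

## 5 Discussion

We have located the phase transition of randomly initialized GD for $1/4\le\eta<1/3$. In this range, local stability of the signal already implies fast global convergence. Several questions remain.

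- *Smaller stepsizes.* The map (3) at $x=e_1$ acquires spurious fixed points when $v^2>8\eta$. This suggests the threshold $\max\{1/4,\,2\eta/(1-\eta)\}$ for all $\eta<1/3$. We have not proved this.
- *The critical window.* The transition is driven by the largest measurement, so its finer structure may follow an extreme-value law.
- *Other models.* Similar memory bounds may hold for complex phase retrieval and for low-rank quadratic sensing.

## Appendix A. Preliminaries

### A.1 Concentration

With probability $1-O(1/\ell)$,
$$y_{(k)}\le2\log(m\ell^3/k)\ \ \text{for all }k,\qquad\|A\|\le2\sqrt m,\qquad\max_{|\mathcal B|\le20n/L}\|A_{\mathcal B}\|^2\le(1+o(1))\,n,\tag{12}$$
where $A_{\mathcal B}$ is the submatrix with rows in $\mathcal B$. The first bound follows from $\mathbb P(y_i>r)\le e^{-r/2}$ and Markov's inequality at dyadic $k$. The other two follow from Gaussian concentration, because there are only $e^{o(n)}$ sets $\mathcal B$.

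In particular, $\max_i|v_i|\le\bar v$. Also, for $\|x\|\le2$, at most $5n/L$ indices satisfy $(a_i^\top x)^2>L$.

With the same probability, uniformly over $\|x\|\le2$,
$$\frac1m\sum_i\big[(a_i^\top x)^2\wedge L\big]a_ia_i^\top=\|x\|^2I+2xx^\top+o(1),\qquad\frac1m\sum_i\big[(a_i^\top x)^2\wedge L\big]=\|x\|^2+o(1).\tag{13}$$
To prove the first statement, test it against a unit vector $u$. By (12), replacing $(a_i^\top u)^2$ by $(a_i^\top u)^2\wedge L$ costs $O(L\delta)$. The resulting summands lie in $[0,L^2]$, and their average is $CL^{3/2}$-Lipschitz in $(x,u)$. Hoeffding's inequality on a $1/\ell$-net gives error $O(L^2\sqrt{\delta\log\ell}+L^{3/2}/\ell)=o(1)$. The second statement is proved in the same way.

Gaussian tail bounds also give $|\alpha_0|\le\ell/\sqrt n$, $\beta_0=1+o(1)$ and $\max_i|w_i^0|\le1$. The last bound uses $2h\ell<3/4$. We work on all these events from now on.

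### A.2 Jacobians

Call $x$ *admissible at time $s$* if $\|x\|\le2$ and the following hold:

- at a plateau time, $|x_1|+|\|x\|^2-1/3|\le100\gamma$;
- at a final time, $\|x-\varsigma e_1\|\le100\gamma$.

Under $\mathrm H_t$, every point within $10\gamma$ of $x^s$ is admissible at time $s$, for $s\le t$. Let $\sigma_k$ denote singular values and $\|\cdot\|_4$ the Schatten 4-norm.

**Lemma 7.** Let $S\in\mathcal S$, and let $M=\nabla\Phi_s^{(S)}(x)$ at an admissible point $x$.

(a) We have $\|M\|\le C$. The first row of $M$ equals that of $I-\eta\nabla^2F(x)$, up to $o(1)$ in norm.

(b) At final times, $\|M\|\le\rho_\star+C\gamma$.

(c) At plateau times, $M=\operatorname{diag}(g,M_\perp)+O(\gamma)$. If $S=S_N$, then $\|M_\perp\|\le g-c$.

(d) Let $J,J'$ be products of such matrices over disjoint time intervals. For $1\le r\le n$,
$$\|J\|_F\le n^{3/4},\qquad\sum_{k\le r}\sigma_k(J)\le n^{1+C\epsilon}(r/n)^{0.07}.\tag{14}$$
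If $S\supseteq S_{j-1}$ with $1\le j\le N$, then
$$n^{-1}\|J\|_F+n^{-3/2}\|J'\|\,\|J\|_4^2\le n^{C\epsilon-3c_0}/j.\tag{15}$$

*Proof.* Put $z_i=a_i^\top x$, $d_i=3(z_i^2\wedge L)-(y_i\wedge L)$ and $\mathcal B=\{i:z_i^2\vee y_i>L\}$. Outside $\mathcal B$ we have $\phi_s'(z_i,b_i)=d_i$. By (13), $m^{-1}\sum_id_ia_ia_i^\top=\nabla^2F(x)+o(1)$. By (12), the indices in $\mathcal B\cup S$ contribute $O(L\delta)$ to this sum.

Splitting according to whether $y_i>L$ gives
$$\frac1m\sum_{i\in\mathcal B}|\phi_s'(z_i,b_i)|\,y_i\le\frac C{hm}\sum_iy_i\mathbf 1\{y_i>L\}+CL^2\delta=o(1).$$
Together with Cauchy–Schwarz, this yields
$$M=I-\eta\nabla^2F(x)-\frac\eta m\sum_{i\in\mathcal B\setminus S}\phi_s'(z_i,b_i)\,a_{i,\perp}a_{i,\perp}^\top+o(1),$$
where $\nabla^2F(x)=(3\|x\|^2-1)I+6xx^\top-2e_1e_1^\top$. Since $\frac\eta m\|A_{\mathcal B}\|^2\le(1+o(1))h$, part (a) follows. Part (b) follows because $-C\gamma\le h\phi_s'\le4\eta/\kappa+C\gamma$ at final times.

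At plateau times, $-hy_i\le h\phi_s'\le1.9+o(1)$. Suppose $S\supseteq S_{j-1}$. Up to $O(\gamma)$, the $k$th largest eigenvalue of $M_\perp$ is at most $1+hy_{(j+k-1)}$. All its eigenvalues but one are at least $-0.91$, and the remaining one is at least $-0.91-2\eta$. Since $hy_{(N)}\le2\eta\kappa_1/\kappa+o(1)$, this proves (c).

It also shows that, up to a factor $1+C\gamma$, the singular values of $M$ are dominated by the decreasing rearrangement of
$$g,\quad g,\quad1+hy_{(j)},\quad1+hy_{(j+1)},\ \dots$$

Put $\Lambda_k=(1+hy_{(k)})^{T_\star}$, and note that $g^{T_\star}=\sqrt n$. Bound $\log(1+hy)$ by its tangent lines at $hy=0$ and at $hy=2\eta$. With (4) and (12), this gives
$$\Lambda_k\le n^{o(1)}(n/k)^{0.93},\qquad\Lambda_k\le n^{1/2+o(1)}(N/k)^p,\qquad p=\frac\eta{\kappa_1g\log g}\in(0.55,0.75).$$

Horn's inequality [20] states that $\sum_{k\le r}\sigma_k(\prod_sM_s)^\nu\le\sum_{k\le r}\prod_s\sigma_k(M_s)^\nu$ for all $r$ and all $\nu>0$. Non-plateau times contribute only a factor $C_*$ to such a product. The first bound on $\Lambda_k$ thus gives the second part of (14).

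Set $\bar\Lambda=\sqrt n\,(N/j)^{3/4}$. The second bound on $\Lambda_k$ gives
$$2n^{\nu/2}+\sum_{k\ge j}\Lambda_k^\nu\le n^{o(1)}j\bar\Lambda^\nu\qquad(\nu=2,4).$$
Suppose $J$ contains $\lambda T_+$ plateau factors. Horn's and Hölder's inequalities show that
$$\|J\|_F\le n^{C\epsilon}\sqrt j\,\bar\Lambda,\qquad\|J'\|\le n^{C\epsilon}\bar\Lambda^{1-\lambda},\qquad\|J\|_4^2\le n^{C\epsilon}n^{(1-\lambda)/2}\big(\sqrt j\,\bar\Lambda^2\big)^\lambda .$$
Taking $j=1$ gives the first part of (14). Since $\bar\Lambda\ge\sqrt n$, both terms in (15) are at most
$$n^{C\epsilon-3/2}\sqrt j\,\bar\Lambda^2=n^{C\epsilon-1/2}N^{3/2}/j\le n^{C\epsilon-3c_0}/j .\qquad∎$$

### A.3 A Gaussian lemma

**Lemma 8.** Let $X:\mathbb R^n\to\mathbb R^k$ be smooth with $X(0)=0$, and let $U$ be a block of $n$ coordinates of $X$. Suppose that
$$\|\nabla X\|_F\le\Delta\quad\text{and}\quad\Big\|\sum_{j\ge2}\partial_j^2X\Big\|\le\Delta\qquad\text{wherever }\|X\|\le2\ell^3\Delta .$$
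Let $a=be_1+a_\perp$, where $|b|\le\ell$ and $a_\perp$ is standard Gaussian in $e_1^\perp$. With probability at least $1-e^{-\ell^4}$,
$$\|X(a)\|\le\ell^3\Delta,\qquad|\langle a,U(a)\rangle-\operatorname{tr}\nabla U(a)|\le\ell^9\Delta .$$

*Proof.* Apply Itô's formula to $X(rbe_1+\mathsf B_r)$ for $0\le r\le1$, where $\mathsf B$ is Brownian motion in $e_1^\perp$. Stop when the norm reaches $\ell^3\Delta$. The total drift is at most $2\ell\Delta$, and the martingale part has total quadratic variation at most $\Delta^2$. In any dimension, the norm of such a martingale exceeds $R\Delta$ with probability at most $Ce^{-cR^2}$ [21]. Taking $R=\ell^3/2$ proves the first claim.

Let $\vartheta$ be a smooth cutoff equal to one on $[0,1]$ and zero beyond $2$. Regard
$$u=\pm\,\vartheta\big(\|X\|/(\ell^3\Delta)\big)\,\frac{U_\perp}{C\ell^3\Delta}$$
as a function of $a_\perp$. Then $\|u\|\le1$ and $\|\nabla u\|_F\le1/2$ everywhere, so $\mathrm{id}+u$ is a diffeomorphism. A change of variables, as in [22], gives
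$$\mathbb E\big[\det(I+\nabla u)\,e^{-\langle a_\perp,u\rangle-\|u\|^2/2}\big]=1 .$$
Since $\log\det(I+\nabla u)\ge\operatorname{tr}\nabla u-\|\nabla u\|_F^2$, we obtain $\mathbb E\exp(\operatorname{tr}\nabla u-\langle a_\perp,u\rangle)\le e$. Apply Markov's inequality at level $\ell^5$ for both signs. On the event of the first claim, the cutoff equals one, and restoring the first coordinate costs at most $2\ell^4\Delta$. ∎

## Appendix B. Proof of Lemma 1

**A fact about cubic maps.** Let $\psi(w)=pw-w^3+d$ with $p>0$ and $0\le d<1$. Suppose $\psi$ has a fixed point $w_*\ge0$ with $|\psi'(w_*)|<1$. We claim that $\psi$ has no 2-cycle inside $\{w^2<p+1\}$.

A 2-cycle $\{w,w'\}$ satisfies $w^2+ww'+w'^2=p+1$. Inside the stated set, this forces $ww'>0$. Its midpoint $\mu$ therefore satisfies $(p+1)/4<\mu^2<(p+1)/3$. Adding the two cycle equations gives
$$\Pi(\mu):=8\mu^3-(2p+4)\mu+d=0 .$$
At $\sqrt{p+1}/2$, the polynomial $\Pi$ equals $d-\sqrt{p+1}<0$. At $\mu_*=\sqrt{(p+1)/3}$, it equals $\psi(\mu_*)-\mu_*$. This is negative because $\mu_*>w_*$ and $\psi(w)-w$ decreases beyond $w_*$. By convexity, $\Pi(|\mu|)<0$. Then also $\Pi(-|\mu|)=2d-\Pi(|\mu|)>0$, which proves the claim.

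We combine this with Coppel's theorem [23]: if a continuous self-map of a compact interval has no 2-cycle, then every orbit converges to a fixed point.

**The iterates.** For $q\le1.2$, both multipliers in (2) are positive. The new norm is at most $\sqrt q\,(1+3\eta-3\eta q)$. This is at most $\sqrt{32/27}$ for $q\le1$, and it is smaller than $\sqrt q$ for $q>1$. Hence $\sqrt{q_s}\le\sqrt{32/27}+\zeta$ at all times.

When $\alpha=0$, the orbit of $\beta_0=1$ moves to $1-2\eta\ge1/3$. It then converges monotonically to $1/\sqrt3$, where the multiplier is $1-2\eta$. Choose $t_0$ so that the distance to this limit is at most $\gamma^2$ at time $t_0-1$. Continuity gives (b). Local contraction keeps $\beta_s$ within $O(\gamma^2)$ of $1/\sqrt3$ for $t_0-1\le s\le\tau$. This gives the first part of (c).

Next consider an exact orbit of (2) starting in the compact set $\{\alpha\ge\gamma,\ q\le1.2\}$. The ratio $\beta/\alpha$ decays geometrically, so $\beta\to0$. Once $\beta$ is small, $\alpha$ increases whenever $\alpha\le1/2$, so $\alpha$ stays away from zero.

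On $\{\beta=0\}$, the variable $\sqrt{3\eta}\,\alpha$ follows a cubic map with $p=1+3\eta$ and $d=0$. By the fact above, all its positive orbits converge to $\alpha=1$. The limit set of our orbit thus contains $(1,0)$. The population map is a contraction near $e_1$, so the orbit converges. By compactness the convergence is uniform. This proves the first part of (d), with any prescribed accuracy in place of $\gamma$.

**The scalar sequence.** By symmetry, assume $v\ge0$ and $\varsigma=1$. The map $\Psi$ is a cubic with $p=p_0-3\eta q$ and $d=2\eta\alpha v$, where
$$p_0=1+\eta+v^2\le\min\{2,\ 4/3+v^2\}.$$
Up to $O(\gamma)$, we have $0\le\alpha\le\sqrt q$ and $q\le32/27$. Hence $p\ge4/27+v^2$ and $0\le d\le0.726v$.

The local minimum of $\Psi$ is at least $-2(p_0/3)^{3/2}$. Its local maximum is at most
$$2(p/3)^{3/2}+2\eta v\sqrt q\ \le\ 2(p_0/3)^{3/2}+\eta v^2/\sqrt3 .$$
Indeed, the left side decreases in $q$ for $q\ge1/3$. For $q\le1/3$, its first term has slope at most $-\sqrt3\,\eta$. Using $\eta v^2\le2/9$, we obtain the following bounds.

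| Case | Interval | $\Psi$ at left end | $\Psi$ at right end | Local max | Local min |
|---|---|---|---|---|---|
| $v^2\le0.44$ | $[-1,1]$ | $\le0.99$ | $\ge-0.86$ | $\le0.995$ | $\ge-0.91$ |
| $v^2\ge0.44$ | $[-1.1,1.22]$ | $\le1.17$ | $\ge-1.099$ | $\le1.218$ | $\ge-1.09$ |

Each interval is mapped into its interior with a fixed margin. This proves (a).

For $t_0-1\le s<\tau$, we have $p=1+v^2$ and $d=0$ up to $O(\gamma)$. The relevant interval lies in $\{|w|\le2\sqrt{p/3}\}$, so $|w^{s+1}|\le2(p/3)^{3/2}+O(\gamma)$. Since $\frac49(1+v^2)^3-v^2\le1.64$ for $v^2\le3/4$, part (c) follows.

Finally,
$$\Psi(w;v,e_1)-w=-(w-v)(w^2+vw+2\eta).$$
As $v^2<8\eta$, the only fixed point is $v$. It is attracting because $v^2\le\bar v^2<1-\eta$. The invariant interval lies in $\{w^2<p+1\}$, so all its orbits converge to $v$. Compactness and local contraction make this convergence uniform in $(w,v)$ and stable under small perturbations. Enlarging $t_1$ completes (d). ∎

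## Appendix C. Proof of Lemma 2

Consider $S$ and $S'=S\cup\{i\}$ in $\mathcal S$. Condition on everything except $a_{i,\perp}$. For a deterministic sequence $\varphi$ with $|\varphi_s|\le h^{-2}$, define
$$X_0(a)=x^0,\qquad X_{s+1}(a)=\Phi_s^{(S')}(X_s(a))-\frac\eta m\,\varphi_s\,a .$$
Then $X_s(0)=x^{s,(S')}$. Moreover, $X_s(a_i)=x^{s,(S)}$ for the particular choice $\varphi_s=\phi_s(a_i^\top x^{s,(S)},b_i)$.

Let $J'(s,u)$ denote the products of the Jacobians of $\Phi^{(S')}$ along $X(a)$, and let $\mathcal L=\sum_{j\ge2}\partial_j^2$. Differentiation gives
$$\nabla X_s=-\frac\eta m\sum_{u<s}\varphi_uJ'(s,u+1),$$
$$\mathcal LX_s=-\frac\eta m\sum_{u<s}J'(s,u+1)\sum_{k\notin S'}a_k\,\phi_u''(a_k^\top X_u,b_k)\,\big\|(\nabla X_u^\top a_k)_\perp\big\|^2 .$$
For any matrix $V$, we have $(\sum_k\|V^\top a_k\|^4)^{1/2}\le\|AVV^\top A^\top\|_F\le4m\|V\|_4^2$. Hence, whenever the preceding points $X_u(a)$ are admissible, (15) gives
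$$\|\nabla X_s\|_F+\|\mathcal LX_s\|\le\Delta_j:=n^{C\epsilon-3c_0}/j .$$
Here we may always take $j=1$, and we may take the index $j$ when $S'=S_j$.

This estimate uses only Lemma 7 for $\Phi^{(S')}$ and the norm bound on the rows outside $S'$. Neither property involves $a_{i,\perp}$. The same is true of the condition that the $\gamma$-neighborhoods of the points $x^{u,(S')}$, $u<s$, be admissible. When these properties hold, Lemma 8 applies to the stacked vector $(X_u(a)-X_u(0))_{u\le s}$.

All quantities involved are $e^{\ell^2}$-Lipschitz in $\varphi$. A union bound over a net of size $e^{C\ell^3}$ therefore makes the conclusion uniform in $\varphi$. We may now insert the particular choice of $\varphi$. Absorbing logarithmic factors into $n^{C\epsilon}$, we get
$$\|x^{s,(S)}-x^{s,(S')}\|\le\Delta_j .$$

Sum this bound along a block, or along $S_1,\dots,S_N$. In both cases $\|x^s-x^{s,(S)}\|\le n^{C\epsilon-2c_0}$. This also supplies the admissibility needed at the next time. The first claim follows by induction on $s$.

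For $S=\emptyset$, the second conclusion of Lemma 8 reads
$$z_i^s=a_i^\top x^{s,(\{i\})}-\frac\eta m\sum_{u<s}\phi_u(z_i^u,b_i)\operatorname{tr}J'(s,u+1)+O(\Delta_1).$$
Here $J'$ is evaluated along the true iterates, so $J-J'$ has rank at most $T+1$. By (14), the two traces differ by at most $CTn^{3/4}$.

Finally, $x^{s,(\{i\})}-x^{s,(B_i)}$ is independent of $a_i$. With overwhelming probability, its inner product with $a_i$ is at most $\ell\,n^{C\epsilon-2c_0}$ in magnitude. This proves the second claim. ∎

## Appendix D. Proof of Lemma 3

**Averages over the samples.** Let $b^2\le\theta\ell$, and let $D$ be any diagonal matrix with $D_s$ in the range of $\phi_s'(\cdot,b)$. By (5c), the absolute row sums of $K-hD$ at times $s<t$ are at most:

- $1+C\theta$ at plateau times;
- $1-c$ at final times;
- $C$ at the remaining $t_0+t_1$ times.

Thus $W$ and $(I+hRD)^{-1}$ have absolute row sums at most $n^{C\theta}$ up to time $t$. Taking $D=0$ similarly gives $\chi_t\le n^{C\epsilon}$.

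It follows that the solution of (8) is $n^{C\theta}$-Lipschitz in $(G,R)$. By Lemma 2, for each $i$ with $y_i\le\theta\ell$, the path $z_i$ is within $n^{C\theta-c_0}$ of the solution driven by $(a_i^\top x^{s,(B_i)})_s$.

Given the samples outside a block, the pairs consisting of $b_i$ and its driving path are i.i.d. Gaussian within that block. Apply the sub-Gaussian Hoeffding inequality, with a union bound over a net of size $e^{\ell^4}$ for the matrices $R$ obeying the bounds above. Then replace $x^{s,(B_i)}$ by $x^s$ using Lemma 2. The total error is $n^{C\theta-c_0/2}$, which is negligible.

Therefore, for each of the functionals $b\phi_s$, $Z_u\phi_s$ and $D_sW_{su}$,
$$\frac1m\sum_{i:\,y_i\le\theta\ell}(\text{its value for sample }i)\doteq\mathsf E[\text{the functional}].\tag{16}$$
By (12), the set $\mathcal H=\{i:y_i>\theta\ell\}$ has size at most $n^{1-\theta/2+o(1)}$. Its contribution to the first two averages is negligible.

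**Proof of (10).** We use Gaussian conditioning [24]. The truncated trajectory is determined by $O(T)$ adaptively chosen products with $A$ and $A^\top$, including $Ae_1$. Resample the part of $A$ that these products do not reveal. This gives a standard Gaussian matrix $\tilde A$, independent of $(b_i,z_i^s,x^s)_{i,s}$, with $\operatorname{rank}(A-\tilde A)=O(T)$.

Let $D_i=\operatorname{diag}_s(\phi_s'(z_i^s,b_i))$. Let $\tilde J$ denote the products of the matrices
$$I-\frac\eta m\sum_i(D_i)_{ss}\,\tilde a_i\tilde a_i^\top,$$
and let $\tilde J^{(i)}$ omit the $i$th term. For the weights $d_i$ in the proof of Lemma 7, independence and (13) give
$$m^{-1}\sum_id_i\tilde a_i\tilde a_i^\top=(3q_s-1)I+o(1).$$
The proof of (14) therefore applies to $\tilde J$ and $\tilde J^{(i)}$. These matrices differ from $J$ by rank $O(T^2)$, so their normalized traces differ from $R$ by $O(n^{-1/5})$.

Put $(\tilde W_i)_{su}=n^{-1}\tilde a_i^\top\tilde J(s,u+1)\tilde a_i$. Define $\tilde W_i^0$ in the same way from $\tilde J^{(i)}$. The Hanson–Wright inequality and (14) give $\tilde W_i^0=R+O(n^{-1/5})$ entrywise. Telescoping the products gives
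$$\tilde W_i=\tilde W_i^0-h\,\tilde W_i^0D_i\tilde W_i .$$
Hence $\tilde W_i\doteq\mathcal R[K-hD_i]$ for $i\notin\mathcal H$. For the other indices, (14) gives
$$\frac1m\sum_{i\in\mathcal H}|(D_i\tilde W_i)_{su}|\le\frac{C\|\tilde A\|^2}{hmn}\sum_{k\le|\mathcal H|}\sigma_k\big(\tilde J(s,u+1)\big)\le n^{C\epsilon-0.035\,\theta},$$
which is negligible.

Take normalized traces in the recursion for $\tilde J$ and use (16). For $-1\le u<s$,
$$R_{s+1,u}\doteq R_{su}-\eta\,\mathsf E[DW]_{su}=(K^0R)_{su}.$$
Here $K^0$ is the matrix on the right side of (10), and the last equality uses (9). Now compare with (6). The triangular matrix $(R_{ru})_{0\le r\le s,\,-1\le u<s}$ has an inverse whose entries are $0$, $1$ and $-K_{ur}$ with $u<s$. These entries are bounded by $\mathrm H_t$, so (10) follows.

**Proof of (11).** The formula for $\alpha_{s+1}$ is immediate from (16). Also, for $s<t$ and $u\le t$,
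$$\langle x_\perp^{s+1}-x_\perp^s,\,x_\perp^u\rangle\doteq-\eta\,\mathsf E[\phi_s(Z_u-\alpha_ub)]=-\eta\,\mathsf E[\phi_s\langle a,x_\perp^u\rangle]+\eta h\sum_{r\ge0}R_{ur}\Gamma_{sr}.$$
By Gaussian integration by parts and (9), the first term on the right equals $\sum_r(K^0-I)_{sr}\langle x_\perp^r,x_\perp^u\rangle$. Therefore
$$\langle\xi^s,x_\perp^u\rangle\doteq\eta h\sum_{r\ge0}R_{ur}\Gamma_{sr}.$$
Taking $u=0$ gives $\langle\xi^s,\xi^{-1}\rangle\doteq0$. Forming the linear combination that defines $\xi^u$ and using (6) gives the remaining formula. ∎

## Appendix E. Proof of Lemma 4

Write $y=b^2$ and $Q_{su}=\langle x_\perp^s,x_\perp^u\rangle$. In this appendix, matrix inequalities and absolute values are entrywise.

Let $\Omega$ be the event that $y\le L/4$ and $\max_{s\le t}G_s^2\le L/4$. Its complement has probability at most $e^{-cL}$, which is smaller than every power of $1/\ell$.

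Suppose $h\chi_s\le\ell^{-1/5}$. Induction in (8) then gives $|Z_u-G_u|\le C\ell^{-1/5}L^{3/2}=o(1)$ on $\Omega$, for all $u\le s$. Consequently $|D_u|\le3L$ on $\Omega$, and in every fixed $L^p(\mathsf E)$,
$$D_u=3G_u^2-y+o(1),\qquad\phi_u=G_u^3-yG_u+o(1),\qquad\max_{u\le s}D_u^2=O(\log^2\ell).\tag{17}$$

### E.1 Before the escape

We prove the following statements by induction on $s\le\min\{t,\tau-1\}$.

- **(P1)** For $0\le u<s$, we have $1.99\,\eta hR_{su}\le K_{su}\le25\,\eta hR_{su}$. If $u\ge t_0$, the constant $25$ may be replaced by $4.01$.
- **(P2)** For $0\le u\le s$, we have $Q_{su}\ge0$ and $\Gamma_{su}\ge0$. If $s\ge t_0$, then $\Gamma_{su}\ge1.99\,Q_{su}$ and $\Gamma_{ss}\le2.67\beta_s^2$.

Assume both statements at all earlier times. Since $K_{uu}\ge1/4$ for $u<s$, the rows of $R$ up to $s$ are nonnegative. Steps 1 and 2 use only earlier times, so they also apply at $s=\tau$ when $t\ge\tau$.

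**Step 1: upper and lower bounds on the response.** By (11) and (P2), the inner products of $\xi^{-1},\dots,\xi^{s-1}$ are nonnegative up to negligible errors. Expanding $\|x_\perp^u\|^2$ gives, for $u\le s$,
$$\beta_u^2+o(1)\ \ge\ R_{u,-1}^2\,\beta_0^2+1.99\,\eta h\,\Big\|\sum_{r\ge t_0}R_{ur}x_\perp^r\Big\|^2.\tag{18}$$
By (7), $R_{u,-1}\ge R_{ur}\prod_{j=0}^rK_{jj}$. Hence $R_{ur}\le C_*$ for $r<t_0$.

For $t_0\le u<s$, write $x_\perp^{u+1}-K_{uu}x_\perp^u=\sum_{r<u}K_{ur}x_\perp^r+\xi^u$. Since the overlaps $Q$ are nonnegative, (P1), (P2) and (18) give
$$\|x_\perp^{u+1}-K_{uu}x_\perp^u\|\le\Big(\frac{4.01}{\sqrt{1.99}}+\sqrt{2.67}+o(1)\Big)\sqrt{\eta h}\,\beta_u\le4.48\sqrt{\eta h}\,\beta_u.\tag{19}$$

Thus the direction of $x_\perp^u$ changes by $O(\sqrt\delta)$ per step. Divide $[t_0,s)$ into $O(1+\ell\sqrt\delta)$ intervals within each of which $Q\ge1/4$. By (18), the sums of $R_{ur}$ over these intervals have squares adding up to at most $C/\delta$. Cauchy–Schwarz gives $\chi_s^2\le C_*(1+\ell\sqrt\delta)/\delta$, so
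$$h\chi_s\le C_*\ell^{-1/4}.\tag{20}$$
In particular, (17) applies.

Inequality (19) also gives $\beta_{u+1}/\beta_u\le K_{uu}\,e^{4.5\sqrt{\eta h}}$. Hence every product of consecutive entries $K_{uu}$ with $u<s$ is at least $c_*\pi_n$, where
$$\pi_n=\exp\big(-4.5\sqrt{\eta h}\,T_+\big)\ \ge\ \max\big\{e^{-2.12/\sqrt\delta},\ n^{-o(1)}\big\}.$$
The last inequality uses (4).

For $u\le r<s$, positivity gives $Q_{r+1,u}\ge K_{rr}Q_{ru}$ up to a negligible error. Therefore
$$R_{su}\ge c_*\pi_n\quad(u<s),\qquad Q_{su}\ge c_*\pi_n\quad(u\le s).\tag{21}$$
Put $e_n=e^{-2.2/\sqrt\delta}+n^{-\theta/40}$. Then $e_n=o(\pi_n)$, so additive errors of order $e_n$ are small relative to the quantities in (21).

**Step 2: comparison of $W$ with $R$.** Work with the rows up to $s$. At plateau times, $-hy\le hD_u\le2K_{uu}$, so $|K_{uu}-hD_u|\le K_{uu}+hy$. At the first $t_0$ times, the same bound holds up to a constant factor. By (7) and (4),
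$$|W|\le C_*\,\mathcal R[K+hyI]\le C_*e^{0.47y}R.\tag{22}$$

We need two refinements of this bound. Let $\sigma^2=1.99\,\eta h$ and
$$P_\lambda=\mathcal R[K-\sigma^2R+\lambda I]=(I-\lambda R+\sigma^2R^2)^{-1}R .$$
By (P1) and (7), $P_\lambda$ is nonnegative and increasing in $\lambda$ for $\lambda\ge-2\sigma$.

The generating function of the Chebyshev polynomials of the second kind gives the finite expansion
$$P_{\sigma x}=\sum_{k\ge0}U_k(x/2)\,\sigma^kR^{k+1}.$$
The polynomials $U_k(x/2)$ are orthonormal for the semicircle law $\nu$ on $[-2,2]$. Therefore
$$R=\int P_{\sigma x}\,d\nu(x),\qquad\sigma R^2=\int x\,P_{\sigma x}\,d\nu(x)\le2R.\tag{23}$$
The Neumann series for $W$ now gives the first refinement:
$$|W-R|\le\sum_{k\ge1}(6hL/\sigma)^kR=o(1)\,R\qquad\text{on }\Omega.\tag{24}$$

The second refinement is
$$|W|\le C_*e^{0.23y}R\qquad\text{for }y\le y_*:=4.5/\sqrt\delta.\tag{25}$$
To prove it, put $\omega=hy\le4.5\sqrt{\eta h}$. If $\omega\le\sigma/4$, then (23) gives $\mathcal R[K+\omega I]\le2R$.

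Otherwise, let $\omega'=\omega\vee\sigma$ and $\lambda=\omega'+\sigma^2/\omega'$. Factoring the quadratic gives
$$P_\lambda=(I-\omega'R)^{-1}(I-\sigma^2R/\omega')^{-1}R\ \ge\ \mathcal R[K+\omega I].$$
We have $0\le\lambda-1.99\sigma\le0.48\,\omega$. By convexity in $\omega$, the upper bound need only be checked at the two endpoints. Formulas (7) and (4) now give $P_\lambda\le C_*e^{0.48\cdot0.47y}P_{1.99\sigma}$. Finally, $P_{1.99\sigma}\le R/\nu([1.99,2])$ by (23). This proves (25).

**Step 3: proof of (P1).** Use (17) and (24) on $\Omega$. Off $\Omega$, use (22) and Hölder's inequality, noting that $\mathbb Ee^{0.49y}<\infty$. Since $|\alpha_u|\le\gamma$ for $u\le s$, a Gaussian moment calculation gives
$$\mathsf E[D_sW_{su}D_u]=\big[(3q_s-1)(3q_u-1)+2+18Q_{su}^2+O(\gamma)\big]R_{su}.$$
The bracket is at most $24+O(\gamma)$, and at most $4+O(\gamma)$ if $u\ge t_0$. It is at least $2-O(\gamma)$ if $s\ge t_0$.

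If $s<t_0$, Lemma 1(b) shows that the bracket equals
$$3(3q_s-\tfrac13)(3q_u-\tfrac13)+\tfrac83+O(\gamma)\ge2 .$$
Thus (10) and (21) give (P1).

**Step 4: proof of (P2).** By (17), for $s\ge t_0$,
$$\Gamma_{ss}=15q_s^3-6q_s^2+3q_s+O(\gamma)=8/9+O(\gamma)\le2.67\beta_s^2 .$$

For the lower bounds, the region $y>y_*$ contributes only $O(e_n)$. Let $\mathsf E_*$ denote $\mathsf E$ restricted to $y\le y_*$, and let $\mu_s=\mathbb E[\phi_s\mid b]$. Then
$$\Gamma_{su}=\mathsf E_*\operatorname{Cov}(\phi_s,\phi_u\mid b)+\mathsf E_*[\mu_s\mu_u]+O(e_n).\tag{26}$$

*The covariance term.* By (9), $\nabla_a\phi_s=D_s\sum_jW_{sj}\xi^j$. The Gaussian covariance identity expresses the first term of (26) as
$$\sum_{j,k}\langle\xi^j,\xi^k\rangle\int_0^1\mathsf E_*\big[D_sW_{sj}\,D_u^{(r)}W_{uk}^{(r)}\big]\,dr .$$
The superscript $(r)$ means that $a$ is replaced by $ra+\sqrt{1-r^2}\,a'$, where $a'$ is an independent copy.

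By (25), the two factors of $W$ together cost only $e^{0.46y}$. The argument of Step 3 therefore applies. It shows that each integral equals $(\nu_{su}+O(\gamma))R_{sj}R_{uk}$, where
$$\nu_{su}=(3q_s-1)(3q_u-1)+2+6Q_{su}^2 .$$
The inner products $\langle\xi^j,\xi^k\rangle$ are nonnegative up to negligible errors. So the covariance term equals $(\nu_{su}+O(\gamma))Q_{su}+O(e_n)$. Lemma 1 gives $\nu_{su}\ge2/3-O(\gamma)$ in all cases, and $\nu_{su}\ge2-O(\gamma)$ when $s\ge t_0$.

*The mean term.* Replace every $\alpha_j$ in (8) by $r\alpha_j$, with $0\le r\le1$. The bounds (17) and (25) remain valid. At $r=0$, the conditional mean vanishes by oddness. Moreover,
$$\partial_r\phi_s=bD_s\big(\alpha_s-h(WD\alpha)_s\big).$$
Put $\bar\alpha_s=\max_{j\le s}|\alpha_j|$. Integrating in $r$ and using (17), (20) and (25), we obtain
$$\mu_s=\alpha_s\,b\,(3q_s-y)+O(\gamma\bar\alpha_s)\qquad\text{in }L^2(\mathsf E_*).$$
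The same holds at earlier times. By (11), for $j<s$,
$$\alpha_{j+1}=(1+3\eta-3\eta q_j)\,\alpha_j+O(\gamma\bar\alpha_j+e_n).$$

Since $|\alpha_0|\le e_n$, we have $\bar\alpha_j\le C_*e_n$ for $j\le t_0$. Afterwards the multiplier is $g+O(\gamma)$. Hence, for $C_*$ large enough, once $|\alpha_j|$ exceeds $C_*e_n$ it keeps increasing and $\alpha_j$ keeps its sign.

For $u\le s$ there are therefore two cases. If $\bar\alpha_u\le C_*e_n$, the mean term is $O(C_*e_n)$. Otherwise it equals $(10+O(\gamma))\alpha_s\alpha_u>0$, because $\mathbb E[y(1-y)^2]=10$.

Inserting these estimates into (26) and using (21) proves (P2). This completes the induction. For $t<\tau$, the lemma now follows from (20), (P1), (10) and (17).

### E.2 After the escape

Let $t\ge\tau$. By (22), the absolute row sums of $W$ up to time $\tau$ are at most $C_*\chi_\tau e^{0.47y}$.

By (5c), the absolute row sums of $K-hD$ are at most $C$ during the next $t_1$ steps and at most $1-c$ afterwards. The recursion (6) therefore extends the bound on $W$ to time $t$, with a larger constant $C_*$. The same argument with $D=0$ gives $\chi_t\le C_*\chi_\tau$.

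Hence $h\chi_t\le\ell^{-1/5}$ by (20), and (17) applies. Finally, (10) and Hölder's inequality give
$$K_{tt}=1+\eta-3\eta q_t+o(1),\qquad\sum_{u<t}|K_{tu}|\le C_*h\chi_\tau\log^2\ell+o(1)=o(1).\qquad∎$$

## Appendix F. Proof of Lemma 5

Put $G_i^s=a_i^\top x^{s,(B_i)}$. By independence, Gaussian tail bounds and Markov's inequality, the following two statements hold with the required probability. First, $\max_{i,\,s\le t}|G_i^s|\le C\sqrt\ell$. Second, all but $me^{-cL}$ indices satisfy $y_i\vee\max_{s\le t}(G_i^s)^2\le L/4$.

For these typical indices, Lemmas 2 and 4 give $|z_i^s-G_i^s|=o(1)$ by induction on $s$. In particular, $(z_i^t)^2\le L$. The exceptional indices contribute at most $Ch^{-3/2}e^{-cL/2}=o(1)$ to
$$\nabla f(x^t)=\frac1m\sum_i\big[(z_i^t)^2-y_i\big]a_ia_i^\top x^t .$$
So both weights may be truncated at $L$ at a cost of $o(1)$. Then (13) gives $\nabla f(x^t)=\nabla F(x^t)+o(1)$, which proves the claim about (5a).

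Now fix any $i$ and put $d^s=z_i^s-G_i^s$. By Lemma 1, $|d^s|\le Ch^{-1/2}$ for $s\le t$. Lemma 2, the recursion (6) and Lemma 4 give
$$d^{t+1}=\sum_{s\le t}K_{ts}d^s-h\phi_t(z_i^t,b_i)+o(1)=(1+\eta-3\eta q_t)\,d^t-h\phi_t(z_i^t,b_i)+o(h^{-1/2}).$$

The vector $x^{t+1,(B_i)}-x^{t,(B_i)}+\eta\nabla F(x^{t,(B_i)})$ is independent of $a_i$. Its norm is $o(1)$, by Lemma 2 and the first part of this proof. Hence
$$G_i^{t+1}=(1+\eta-3\eta q_t)\,G_i^t+2\eta\alpha_tb_i+o(\sqrt\ell).$$
Add the last two displays and multiply by $\sqrt h$. Since the truncation is inactive at time $t$, the result is $w_i^{t+1}=\Psi(w_i^t;v_i,x^t)+o(1)$. ∎

## Appendix G. Proof of Lemma 6

Condition on $A$, and consider the maps $\Phi_s^{(S_N)}$ for the schedule with $\tau=T_+$. They are odd and do not depend on $x^0$. Before time $\tau$, they agree with the maps of the selected schedule.

Call an initial point *$t$-regular* if its orbit $\bar x^s$ under these maps satisfies:

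- $|\bar x_1^s|\le2\sqrt\zeta$ and $\|\bar x^s\|\le1+2\sqrt\zeta$ for $s\le t_0$;
- $|\bar x_1^s|\le2\gamma$ and $|\|\bar x^s\|^2-1/3|\le2\gamma$ for $t_0\le s<t$.

By Lemmas 1 and 2, $x^0$ is $\tau$-regular.

**Upper bound.** We use the invariant-cone argument of stable-manifold theory. Take two $T_+$-regular points that differ only in the first coordinate. Let $d^s$ be the difference of their orbits. It evolves by the average of the Jacobians along the segment joining the two orbits.

For $s<t_0$, Lemma 7(a) shows that this average has norm at most $C$, first diagonal entry at least $1/2$, and off-diagonal block $O(\sqrt\zeta)$. Since $\zeta$ was chosen after $t_0$,
$$|d_1^{t_0}|\ge3^{-t_0}|d_1^0|,\qquad\|d_\perp^{t_0}\|\le|d_1^{t_0}| .$$

On the plateau, the cone condition $\|d_\perp^s\|\le|d_1^s|$ implies $\|d^s\|\le6\gamma$, so the segment is admissible. By Lemma 7(c), the cone condition persists and $|d_1^{s+1}|\ge(g-C\gamma)|d_1^s|$. Recalling that $\gamma=\epsilon^2$, we obtain
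$$4\gamma\ \ge\ |d_1^{T_+-1}|\ \ge\ n^{1/2+\epsilon/3}\,|d_1^0| .$$

Thus every line parallel to $e_1$ meets the $T_+$-regular set within an interval of length at most $n^{-1/2-\epsilon/3}$. The density of $x_1^0$ is at most $\sqrt n$. So $x^0$ is $T_+$-regular with probability at most $n^{-\epsilon/3}$, which proves the bound $\tau<T_+$.

**Lower bound.** For $t\le(1-\epsilon)T_\star$, let $\mathcal A_t$ be the set of $t$-regular points with $\bar x_1^t\ge\gamma/2$. Consider an orbit started within $\ell/\sqrt n$ of a point of $\mathcal A_t$. By Lemma 7 and induction, until time $t$ it stays within
$$C_*(g+C\gamma)^t\,\ell/\sqrt n=o(1)$$
of the orbit of that point.

By oddness, $\mathcal A_t$ and $-\mathcal A_t$ are therefore at distance at least $\ell/\sqrt n$. They have equal probability, so Gaussian concentration bounds this probability by $e^{-c\ell^2}$. If $\tau=t$, then $x^0\in\pm\mathcal A_t$ by Lemma 2. A union bound over $t$ completes the proof. ∎
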